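# The minimax value of label-only data in multilabel classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilabel data are often accompanied by many label vectors that have no predictors attached. This article determines how much such label-only data can be worth in the standard nonparametric model. There are $p$ conditionally independent binary labels, each with a $\beta$-Hölder regression function on $[0,1]^q$, and no relation among the $p$ functions is assumed. From $n$ label-predictor pairs alone, the minimax excess Hamming risk is of order $n^{-\beta/(2\beta+q)}$ for every $p$, so binary relevance is optimal. We prove that, with enough label-only data, the minimax rate becomes
$$(np)^{-\beta/(2\beta+q)}+n^{-\min(\beta/q,1)}$$
for all $n$ and $p$, up to logarithmic factors in $np$. Thus label-only data multiply the effective number of pairs by the number of labels, until the noiseless rate is reached. For polynomially many labels below that point, a quasi-polynomial number of label vectors is both sufficient and necessary for the full gain, while polynomially many come within any fixed power of $n$. The proof rests on a coding theorem for mixtures of product distributions that needs no separation or identifiability condition.

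**Keywords:** Binary relevance, label dependence, metric entropy, minimax rates, mixtures of product distributions, unpaired data.

## 1 Introduction

Annotating an image is costly, whereas lists of words that occur together can be collected from text in almost unlimited quantity. Zhu, Shen, Jiang and Wong [20] formalized this situation as collaborative multilabel classification, in which a learner receives $n$ label-predictor pairs and $m$ additional label vectors. They asked whether the additional labels are informative in the way that unlabeled predictors are in semisupervised learning. Their classifier stacks a constant estimated from the additional labels with a supervised random forest. They showed that stacking does no harm asymptotically and that a simplified forest is consistent. Whether label-only data can change the rate of learning, and by how much, was left open.

For one label with a Hölder regression function, the minimax rate is classical [19]. Multilabel regret bounds from paired data are given in [9], and [11] examines when label dependence can be expected to help. Unlabeled predictors improve rates under assumptions that tie their distribution to the regression function [14, 17]. Results on unpaired outputs also use additional structure, such as monotonicity [16], a linear model [5], a link model for a binary response [6], or an output embedding with a good finite-dimensional approximation [8]. Under conditional independence, the law of the labels is a mixture of product distributions. Such mixtures are identifiable generically [2] or under separation [13], but not in general [10]. For Gaussian mixtures, Diakonikolas and Kane [12] avoid separation by computing a small cover of the components. Their argument uses expectations of squared polynomials of the hidden means, which binary labels do not reveal.

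This article makes three contributions. First, we find the minimax rate with abundant label-only data, for every number of labels and with no assumption relating their regression functions. It is the rate that would hold if all $p$ labels were repeated measurements of a single function. In the same model, even complete knowledge of the predictor distribution does not improve the worst-case rate. Second, we bound the number of label vectors that this gain requires, and show that co-occurrences of any fixed order, such as pairwise ones, cannot deliver all of it. Third, we prove that low-order moments determine a mixture of $K$ product distributions, which has about $Kp$ parameters, up to $K$ times a polylogarithmic number of bits. The results concern statistical limits, and the classifier that attains them is not claimed to be computationally efficient.

Section 2 sets out the model, Section 3 constructs the classifier, and Section 4 states the theory. All proofs are in the appendix.

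## 2 Classification with label-only data

### 2.1 Model and loss

Fix $q\ge1$ and $\beta,L_0>0$. Let $\mathcal H$ be the Hölder class of functions $[0,1]^q\to[-1,1]$ whose partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L_0$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L_0$.

A model $P=(P_X,\eta)$ consists of an arbitrary distribution $P_X$ on $[0,1]^q$ and a vector $\eta\in\mathcal H^p$. Given $X\sim P_X$, the labels $Y_1,\dots,Y_p\in\{-1,1\}$ are independent with means $\eta_k(X)$. Write $\mathcal P$ for the class of these models. The learner observes $n\ge2$ independent copies $(X^i,Y^i)$ of $(X,Y)$ and, independently, $m$ copies $Z^1,\dots,Z^m$ of $Y$. The case $m=\infty$ means that the law of $Y$ is known. Conditional dependence is considered in Section 4.3.

For a classifier $f:[0,1]^q\to\{-1,1\}^p$, the loss of [20] is
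$$L(y,f(x))=\sum_{k=1}^p|\delta_k(y)|\,\mathbb I\{\delta_k(y)f_k(x)<0\},\qquad \delta_k(y)=\sum_{l:y_l=1}w_{-lk}-\sum_{l:y_l=-1}w_{+lk}.$$
We scale the nonnegative weights so that $\sum_kw_{\pm lk}\le1/p$. The Hamming loss is the case $w_{\pm lk}=\mathbb I(l=k)/p$. Let $\mathcal E(f)$ be the expected loss of $f$ minus the Bayes risk. Then
$$\mathcal E(f)=\sum_k\mathbb E\big[|f_k^\star|\,\mathbb I(f_kf_k^\star<0)\big],\qquad f_k^\star=\tfrac12\sum_l\{w_{-lk}(1+\eta_l)-w_{+lk}(1-\eta_l)\}.$$
Substituting an estimate $\hat\eta$ into $f^\star$ and taking signs therefore gives a classifier $\hat f$ with
$$\mathcal E(\hat f)\le\frac1p\sum_{k=1}^p\int|\hat\eta_k-\eta_k|\,dP_X.\tag{1}$$

Let $R(n,m,p)=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat f)$ under the Hamming loss, with randomized classifiers allowed. Every upper bound below is proved through (1), so it holds for all the weighted losses. Put
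$$a=\frac{\beta}{2\beta+q},\qquad\psi(n,p)=(np)^{-a}+n^{-\min(\beta/q,1)}.$$
The first term dominates when $p\le n^{\alpha^\star}$, where $\alpha^\star=\min(2\beta/q,\,1+q/\beta)$.

Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $(\beta,q,L_0)$. For vectors, $\|\cdot\|$ is the maximum norm and $\theta^T=\prod_{k\in T}\theta_k$.

### 2.2 What the label distribution reveals

Label-only data estimate the co-occurrence moments $\mathbb EY^T=\mathbb E\,\eta(X)^T$. These do not determine the law of $\eta(X)$. They do not even confine its values to a short list.

To see this, take any $\theta\in\{\pm1/p\}^p$ and let $Y$ be uniform. Scan its coordinates in order, continuing past coordinate $k$ with probability $(1+\theta_kY_k)/(1+1/p)$. Given the stopping position, the coordinates are independent. The scan never stops with probability at least $1/e$, and the conditional mean is then $\theta$. Hence each of these $2^p$ vectors is a heavy component in some representation of the uniform law with $p+1$ components. For this reason we list whole regression functions rather than their possible values.

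## 3 Methods

The classifier has an integer tuning parameter $2\le b\le np$. With a sufficiently large constant $C_1$, set $\Lambda=C_1\log(np)$, $\rho=(np)^{-a}$, and
$$h=\lceil\Lambda/\log b\rceil,\qquad j=8h^3,\qquad\tau=e^{-8j\Lambda}.\tag{2}$$

### 3.1 A list from the additional labels

Let $\widehat{\mathcal P}$ contain the models $P\in\mathcal P$ for which
$$\Big|\mathbb E_PY^T-\frac1m\sum_{i=1}^m(Z^i)^T\Big|\le\tau/2\quad\text{whenever }|T|\le2j.$$
Let $\mathcal G$ be a smallest nonempty subset of $\mathcal H^p$ such that each $(P_X,\eta)\in\widehat{\mathcal P}$ has some $\eta'\in\mathcal G$ with
$$\max_k\|\eta_k-\eta'_k\|_{L^2(P_X)}\le4b^4\rho.\tag{3}$$

**Lemma 1.** *For every label-only sample, $\log|\mathcal G|\le(b\Lambda)^C\rho^{-q/\beta}$.*

By comparison, the sup-norm entropy of $\mathcal H^p$ at scale $\rho$ is of order $p\rho^{-q/\beta}$. The co-occurrence moments remove the factor $p$.

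### 3.2 Selection by the paired data

Choose
$$\hat\eta\in\arg\min_{u\in\mathcal G}\sum_{i=1}^n\sum_{k=1}^p\{Y_k^i-u_k(X^i)\}^2,$$
and let $\hat f$ be the plug-in classifier in (1).

## 4 Learning theory

### 4.1 The minimax rate

**Theorem 1 (Risk of the classifier).** *If $\log m\ge C\log^4(np)/\log^3b$, then*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat f)\le C\{b\log(np)\}^C\psi(n,p).$$

**Theorem 2 (The value of label-only data).** *Let $n\ge2$ and $p\ge1$.*

*(i) $cn^{-a}\le R(n,0,p)\le Cn^{-a}$, and treating each label separately attains the upper bound.*

*(ii) If $\exp\{C\log^4(np)\}\le m\le\infty$, then*
$$c\,\psi(n,p)\le R(n,m,p)\le C\log^C(np)\,\psi(n,p).$$

*Both lower bounds hold even if $P_X$ is revealed to the learner.*

For example, take Lipschitz functions of two predictors and $p=\sqrt n$ labels. Label-only data improve the rate from $n^{-1/4}$ to $n^{-3/8}$, up to logarithms. The improved accuracy is finer than $p^{-1/2}$, the noise level left after averaging all coordinates of one label vector. A polynomial gain occurs whenever $p$ is a positive power of $n$, however small.

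### 4.2 The number of additional labels

**Theorem 3 (The cost of the gain).** *Fix $0<\alpha<\alpha^\star$ and let $p=\lceil n^\alpha\rceil$. The following hold for all large $n$, with constants that may also depend on $\alpha$.*

*(i) For every $m=n^t$ with $t\ge1$,*
$$c\,n^{c/t}\,\psi(n,p)\le R(n,m,p)\le C(\log n)^C\,n^{C/t^{1/3}}\,\psi(n,p).$$

*(ii) For every $r\ge1$, a classifier that uses only the paired data and the exact moments $\mathbb EY^T$, $|T|\le r$, has worst-case excess Hamming risk at least $c\,n^{c/r}\psi(n,p)$.*

Polynomially many label vectors therefore come within a factor $n^\epsilon$ of $\psi$, for any fixed $\epsilon>0$. To come within logarithmic factors, $\log m$ of order $\log^2n/\log\log n$ is necessary, and order $\log^4n$ is sufficient. We do not close the gap between these two orders.

### 4.3 Conditional dependence

**Corollary 1.** *Suppose the labels are divided into $\chi$ known classes of equal size. Labels within a class are independent given $X$, and the dependence between classes is arbitrary. If $m\ge\exp\{C\log^4(np)\}$, the minimax rate is $\psi(n,p/\chi)$, up to logarithmic factors in $np$.*

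This covers, for instance, conditionally independent groups of $\chi$ related words, by placing one word from each group in each class. The case $\chi=p$ shows that some restriction on conditional dependence is needed for any gain.

### 4.4 A coding theorem for mixtures

Lemma 1 follows from a result that does not involve predictors. Fix $\Lambda\ge20$, $\rho\in(0,1]$, and positive integers $b\ge2$, $p$, $K$, $\nu$ with
$$\max(b,\,p,\,K\nu,\,1/\rho)\le e^\Lambda.\tag{4}$$
Define $h,j,\tau$ by (2), and put $D=(b+1)j$ and $\rho_0=\rho/(40hD)$.

Let $\Theta$ be a random vector in $[-1,1]^p$. A sequence $(w_i,\theta_i)_{i\le N}$, with $w_i>0$ and $\theta_i\in[-1,1]^p$, is a *skeleton* of $\Theta$ if there exist:

- a random vector $\tilde\Theta\in[-1,1]^p$ with $\|\Theta-\tilde\Theta\|\le\rho_0$;
- a partition of the probability space into $K$ cells $c$;
- a partition of $\{1,\dots,N\}$ into sets $I_c$ of size at most $\nu$;

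such that the following hold for each cell, as $F$ ranges over the multilinear polynomials of degree at most $j$:

(S1) The variables $F(\tilde\Theta)\mathbb I_c$ form a space $V_c$ of dimension at most $\nu$.

(S2) $\mathbb E\{F(\tilde\Theta)^2\mathbb I_c\}=\sum_{i\in I_c}w_iF(\theta_i)^2$.

In particular, $N\le K\nu$ and $\sum_iw_i=1$.

**Theorem 4 (Coding).** *Let $\mu$ be a distribution on $[-1,1]^p$ that is concentrated within distance $\rho$ of a set $\Gamma\subset[-1,1]^p$ with $|\Gamma|\le e^\Lambda$. Consider all skeletons of all $\Theta$ satisfying*
$$\Big|\mathbb E\,\Theta^T-\int\theta^Td\mu\Big|\le\tau\quad\text{for }|T|\le2j.\tag{5}$$
*They can be divided into at most $\exp(CK\nu^2b^3\Lambda^{10})$ classes, with $C$ absolute, so that two skeletons in the same class have equal length and satisfy*
$$\|\theta_i-\theta_i'\|\le2b^3\rho\,w_i^{-1/(2j)}\quad\text{for all }i.$$

A distribution with $K$ atoms is its own skeleton, with $\nu=1$. Take $b=2$ and $\Lambda=\max\{20,\log(Kp/\rho)\}$. The $K$-component representations of any law on $\{-1,1\}^p$ then fall into $\exp(CK\Lambda^{10})$ classes, within which $\sum_iw_i\|\theta_i-\theta_i'\|\le32\rho$.

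The idea of the proof is as follows. If polynomials on disjoint blocks of labels vanish on the support of $\mu$, then (5) makes them nearly orthogonal as functions of $\Theta$. Only about $K$ such functions fit on $K$ components. So all blocks together need only about $K$ exceptional components, and once these are described, every other component has a short description on each block. We apply this repeatedly along a tree of blocks.

## Appendix

Sections A.1 and A.2 use the notation of Section 4.4, and their constants are absolute. We have $b^h\ge e^\Lambda$, $h\le2\Lambda$ and $2j\le e^\Lambda$.

For $B\subset\{1,\dots,p\}$, let $\mathcal J(B)$ be the set of multilinear polynomials of degree at most $j$ that depend on at most $D$ coordinates, all in $B$. Write $|F|_2$ for the Euclidean norm of the coefficients, and $\|F\|_\infty$ for the supremum of $|F|$ on $[-2,2]^p$. Let $\sigma=\rho/(2h)$, let $\xi$ be uniform on $\{\pm\sigma\}^p$, and put
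$$S_F(\theta)=\mathbb E_\xi F(\theta+\xi)^2.$$
Fix a grid $\mathbb G\subset[-1,1]$ of at most $e^{3\Lambda}$ points, with rounding error at most $\rho/(10j)$.

### A.1 Three lemmas

The first lemma selects the exceptional components. It starts from the familiar fact that inner products of polynomials on disjoint sets of coordinates are observable; see, for example, [10].

**Lemma 2.** *Let $(w_i,\theta_i)$ be a skeleton of a vector $\Theta$ satisfying (5). For any partition of $\{1,\dots,p\}$ into blocks $B$, there are index sets $\Delta_B$ with $\sum_B|\Delta_B|\le CD\Lambda K\nu^2$ such that, for all $B$, $F\in\mathcal J(B)$ and $i$,*
$$w_iF(\theta_i)^2\le3p\Big\{\sum_{l\in\Delta_B}w_lS_F(\theta_l)+\int S_F\,d\mu+\tau e^{2j\Lambda}\|F\|_\infty^2\Big\}.\tag{6}$$

**Proof.** *Step 1: near orthogonality.* Define the positive definite quadratic form
$$\mathcal N(F)=\mathbb EF(\Theta)^2+p\Big\{\int F^2d\mu+\tau e^{2j\Lambda}|F|_2^2\Big\}.$$
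Let $F\in\mathcal J(B)$ and $F'\in\mathcal J(B')$ with $B\ne B'$. Their product is multilinear of degree at most $2j$, and each factor has at most $(p+1)^j\le e^{2j\Lambda}$ coefficients. By (5) and the Cauchy–Schwarz inequality,
$$|\mathbb EF(\Theta)F'(\Theta)|\le\Big|\int FF'd\mu\Big|+\tau e^{2j\Lambda}|F|_2|F'|_2\le\frac{\sqrt{\mathcal N(F)\mathcal N(F')}}p.$$

Let $\Pi_c$ be the orthogonal projection onto $V_c$ in $L^2$, and set
$$a_{Bc}=\max\{\|\Pi_cF(\Theta)\|_{L^2}^2:\ F\in\mathcal J(B),\ \mathcal N(F)=1\}.$$
Fix $c$ and choose a maximizer $F_B$ for each block. The Gram matrix of the variables $F_B(\Theta)$ has at most $p$ rows, diagonal entries at most 1, and other entries at most $1/p$ in absolute value. Its operator norm is at most 2, so $\sum_B\langle e,F_B(\Theta)\rangle^2\le2$ for every unit vector $e\in L^2$. Summing over an orthonormal basis of $V_c$ gives
$$\sum_Ba_{Bc}\le2\nu.\tag{7}$$

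*Step 2: sampling cells.* Let $H=140D\Lambda$. Independently select cell $c$ for block $B$ with probability $\pi_{Bc}=\min\{1,H(a_{Bc}+1/p)\}$. By (7) and Markov's inequality, at most $6HK\nu$ pairs are selected with probability at least $1/2$.

Fix $B$ and a nonempty $A\subset B$ with $|A|\le D$. The polynomials of $\mathcal J(B)$ in the coordinates $A$ form a space of dimension at most $2^D$. In an $\mathcal N$-orthonormal basis of this space, let $M_c$ represent the form $\|\Pi_cF(\Theta)\|_{L^2}^2$. Then $\sum_cM_c\preceq I$ and $0\preceq M_c\preceq a_{Bc}I$. The matrices
$$U_c=\{1-\mathbb I(c\text{ selected for }B)/\pi_{Bc}\}M_c$$
are independent and centered, and they vanish when $\pi_{Bc}=1$. They satisfy $U_c\preceq I/H$ and $\sum_c\mathbb EU_c^2\preceq I/H$.

For independent centered symmetric $d\times d$ matrices with $U_c\preceq RI$ and $\sum_c\mathbb EU_c^2\preceq vI$, the matrix Bernstein inequality [18, Theorem 1.4] states that
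$$\Pr\Big\{\lambda_{\max}\Big(\sum_cU_c\Big)\ge x\Big\}\le d\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$
At $x=1/4$, this is at most $2^De^{-H/35}$. There are at most $(p+1)^D$ pairs $(B,A)$, so the total failure probability is below $1/2$. Since $1/\pi_{Bc}\le p$, some selection of at most $6HK\nu$ pairs satisfies
$$\sum_c\|\Pi_cF(\Theta)\|_{L^2}^2\le p\sum_{c\text{ selected for }B}\|\Pi_cF(\Theta)\|_{L^2}^2+\frac{\mathcal N(F)}4\tag{8}$$
for all $B$ and $F\in\mathcal J(B)$. Let $\Delta_B$ be the union of the sets $I_c$ over the cells selected for $B$.

*Step 3: passing to the skeleton.* As a function of $\xi$, $F(\theta+\xi)$ has Fourier coefficients $\sigma^{|T|}\partial_TF(\theta)$. Changing one coordinate of $\theta$ by $d$ multiplies this coefficient vector by $I+(d/\sigma)E$, where $E$ is a partial shift of norm at most 1. At most $D$ coordinates matter, and $\rho_0/\sigma=1/(20D)$. Since $e^{1/20}-1<0.1$,
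$$\mathbb E_\xi\{F(\Theta+\xi)-F(\tilde\Theta+\xi)\}^2\le0.01\,S_F(\tilde\Theta).$$

Let $J_c=\sum_{l\in I_c}w_lS_F(\theta_l)$ and $J=\sum_cJ_c$. By (S2), $J_c=\mathbb E\{S_F(\tilde\Theta)\mathbb I_c\}$. By (S1), $\Pi_cF(\tilde\Theta+\xi)=F(\tilde\Theta+\xi)\mathbb I_c$ for each $\xi$. The triangle inequality now gives
$$0.81J_c\le\mathbb E_\xi\|\Pi_cF(\Theta+\xi)\|_{L^2}^2\le1.21J_c,\qquad\mathbb E\,S_F(\Theta)\le1.21J.$$
Apply (8) to $F(\cdot+\xi)\in\mathcal J(B)$ and average over $\xi$. Parseval's identity gives $|F(\cdot+\xi)|_2\le\|F\|_\infty$, so
$$\Big(0.81-\frac{1.21}4\Big)J\le1.21p\sum_{l\in\Delta_B}w_lS_F(\theta_l)+\frac p4\Big\{\int S_F\,d\mu+\tau e^{2j\Lambda}\|F\|_\infty^2\Big\}.$$
Finally, $w_iF(\theta_i)^2\le w_iS_F(\theta_i)\le J$, which proves (6). ∎

The next lemma uses dimension counting, as in [12], but with high multiplicities. A *$\gamma$-box* on a coordinate set $A$ is a set $\prod_{k\in A}\{c_k-\gamma_k,c_k+\gamma_k\}\subset[-1,1]^A$ with every $\gamma_k\ge\gamma$. Its elements are called vertices.

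**Lemma 3.** *Take a $\gamma$-box on $D$ coordinates with $\gamma\ge\rho$, and at most $2e^\Lambda$ points $v\in[-1,1]^D$. There are a vertex $\theta^*$ and a multilinear polynomial $F$ of degree at most $j$ in these coordinates such that:*

*(i) $F(\theta)\ge4/5$ whenever $\|\theta-\theta^*\|\le\rho/(10j)$;*

*(ii) $\|F\|_\infty\le\sqrt2\,(3/\rho)^j$;*

*(iii) $|F(\theta)|\le\sqrt2\,e^{4h\Lambda}(R/\gamma)^j$ whenever $R\ge\rho$ and $\|\theta-v\|\le R$ for one of the points $v$.*

**Proof.** Use the variables $z_k=(\theta_k-c_k)/\gamma_k$, in which the vertices are $\{\pm1\}^D$. Let $N_i=\sum_{u\le i}\binom Du$. Since $D=(b+1)j$, we have $N_{i-1}\le N_i/b$ for $i\le j$.

Require all derivatives of order at most $j-2h$ to vanish at every $v$. This imposes at most $2e^\Lambda b^{-2h}N_j\le N_j/2$ linear conditions on a space of dimension $N_j$. Take a basis of the solution space that is orthonormal for the uniform law on the vertices. Its sum of squares has mean at least $N_j/2$, so it is at least $N_j/2$ at some vertex $\theta^*$. Hence there is a solution $F=\sum_UF_Uz^U$ with $F(\theta^*)=1$ and $\sum_UF_U^2\le2/N_j$. It follows that
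$$\sum_U|F_U|\le\sqrt2.$$

Within distance $\rho/(10j)$ of $\theta^*$, each $z^U$ changes by at most $e^{0.1}-1$, which gives (i). On $[-2,2]^D$ we have $|z_k|\le3/\rho$, which gives (ii).

For (iii), write $z(\theta)=z(v)+d$, where $\|d\|\le R/\gamma$ and $\|z(v)\|\le2/\gamma$. The vanishing conditions remove all terms of order at most $j-2h$ in $d$, leaving
$$F(\theta)=\sum_UF_U\sum_{T\subset U,\ |T|>j-2h}d^Tz(v)^{U\setminus T}.$$
Each inner sum has at most $j^{2h}$ terms. Each term is bounded in absolute value by
$$(R/\gamma)^j\max(1,\gamma/R)^{2h}(2/\gamma)^{2h}\le(R/\gamma)^j(2/\rho)^{2h}.$$
Since $(2j/\rho)^{2h}\le e^{4h\Lambda}$, (iii) follows. ∎

A family $\mathcal F\subset\mathbb G^B$ *shatters* a box if every vertex is the restriction of a member of $\mathcal F$. The next lemma combines the counting argument of [3] with the halving argument of [4]; see [1] for closely related covers at the optimal scale. We include the proof because the recursion below cannot afford to lose a constant factor in the radius.

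**Lemma 4.** *If $\mathcal F\subset\mathbb G^B$ shatters no $\gamma$-box on $D$ coordinates, then it is covered by at most $\exp(C\Lambda^2D)$ balls of radius $\gamma$ with centers in $[-1,1]^B$.*

**Proof.** Let $\mathrm{sh}(\mathcal F)$ count the shattered $\gamma$-boxes, including the box on the empty coordinate set when $\mathcal F$ is nonempty. Then $\mathrm{sh}(\mathcal F)\le(1+p|\mathbb G|^2)^D\le e^{8\Lambda D}$.

Let $\mathcal F_{k,u}$ consist of the members whose $k$th coordinate is $u$, and suppose $|u-u'|\ge2\gamma$. A box shattered by $\mathcal F_{k,u}$ or by $\mathcal F_{k,u'}$ does not involve $k$ and is shattered by $\mathcal F$. A box shattered by both gives a further box shattered by $\mathcal F$, on adjoining coordinate $k$. Thus
$$\mathrm{sh}(\mathcal F_{k,u})+\mathrm{sh}(\mathcal F_{k,u'})\le\mathrm{sh}(\mathcal F).$$

Call $u$ heavy for $k$ if $\mathrm{sh}(\mathcal F_{k,u})>\mathrm{sh}(\mathcal F)/2$. The heavy values for each $k$ lie in an interval of length $2\gamma$. One ball therefore covers all members whose coordinates are all heavy. Every other member lies in one of at most $p|\mathbb G|$ subfamilies in which the count has at least halved. Recursion uses at most $(1+p|\mathbb G|)^{1+\log_2\mathrm{sh}(\mathcal F)}$ balls. ∎

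### A.2 Proof of Theorem 4

We encode each skeleton for a decoder who knows $\Gamma$. First record $N$ and the radii
$$r_i=\min\big\{1,\ \rho\,2^{\lfloor\log_2(1/w_i)\rfloor/(2j)}\big\},$$
each of which has at most $3j\Lambda+2$ possible values. They satisfy $r_i\ge\rho$ and
$$w_i\le(\rho/r_i)^{2j}\ \text{ for all }i,\qquad w_i\ge\tfrac12(\rho/r_i)^{2j}\ \text{ if }r_i<1.\tag{9}$$

Fix nested partitions of the coordinates at levels $0,\dots,h$. Level 0 consists of singletons, each later block is a union of at most $b$ blocks from the preceding level, and level $h$ has one block. This is possible because $b^h\ge p$. Put $\lambda=b^{1/h}$, so that $\rho/(10j)\le\sigma\le(\lambda-1)\rho$.

We maintain the following property.

> For each block $B$ at level $\ell$ and each recorded radius $r$, the code written so far determines a codebook $\mathcal C(B,r)\subset[-1,1]^B$ of size at most $\exp(C\Lambda^2D)$. For every $i$, the restriction $\theta_{i,B}$ lies within $\lambda^{3\ell}r_i$ of $\mathcal C(B,r_i)$.

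At level 0, use the grid. For $r=1$, always use $\{0\}$. Now suppose the property holds at level $\ell-1$, and put $\kappa=\lambda^{3(\ell-1)}$.

*Recording anchors.* Apply Lemma 2 to the partition at level $\ell$. For each block $B$ and each $l\in\Delta_B$, record the pair $(B,l)$ and the nearest codeword of $\mathcal C(B',r_l)$ to $\theta_{l,B'}$ on each child $B'$ of $B$. Concatenating these codewords gives a point $v_l\in[-1,1]^B$ with $\|v_l-\theta_{l,B}\|\le\kappa r_l$.

The *anchors* of $B$ are these points, with radii $r_l$, together with the restrictions to $B$ of the points of $\Gamma$, with radius $\rho$. There are at most $2e^\Lambda$ anchors, and the decoder knows them. Writing $r_v$ for the radius of anchor $v$, define
$$M_r(F)=\max_v\ (r/r_v)^j\sup_{\|\theta-v\|\le\kappa\lambda r_v}|F(\theta)|.$$

*Locating all components.* Since $\kappa r_v+\sigma\le\kappa\lambda r_v$, these balls contain every point at which $F$ is evaluated in the first two terms on the right of (6). If $r_i=r<1$, then (6) and (9) give
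$$F(\theta_i)^2\le6p(K\nu+1)M_r(F)^2+6p\rho^{-2j}\tau e^{2j\Lambda}\|F\|_\infty^2.$$
The first coefficient is at most $e^{4\Lambda}$. The second is at most $6e^{\Lambda-4j\Lambda}\le(\rho/3)^{2j}/64$. Hence $\theta_{i,B}$ belongs to
$$\mathcal Z=\Big\{\theta\in[-1,1]^B:\ |F(\theta)|\le e^{2\Lambda}M_r(F)+\tfrac18(\rho/3)^j\|F\|_\infty\ \text{ for all }F\in\mathcal J(B)\Big\}.$$
This set is determined by the code.

*Covering $\mathcal Z$.* Let $\gamma=\kappa\lambda^2r$, and round $\mathcal Z$ to the grid. Suppose the rounded set shatters a $\gamma$-box on $D$ coordinates. Apply Lemma 3 to this box and to the anchors restricted to these coordinates. By (i), $F(\theta)\ge4/5$ for some $\theta\in\mathcal Z$. By (iii) and $\lambda^j\ge e^{8h\Lambda}$,
$$M_r(F)\le\sqrt2\,e^{4h\Lambda}\lambda^{-j}\le\sqrt2\,e^{-4\Lambda}.$$
Then (ii) and the definition of $\mathcal Z$ give $|F(\theta)|\le\sqrt2\,e^{-2\Lambda}+\sqrt2/8<4/5$, a contradiction.

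Lemma 4 therefore covers $\mathcal Z$ by at most $\exp(C\Lambda^2D)$ balls of radius $\gamma+\rho/(10j)\le\lambda^{3\ell}r$. Choose their centers by a fixed rule and call them $\mathcal C(B,r)$. This completes the induction.

*Code length.* At the root, record one codeword for each $i$. It determines $\theta_i$ to within $\lambda^{3h}r_i\le b^3\rho w_i^{-1/(2j)}$. Each level records a list of at most $CD\Lambda K\nu^2$ pairs, preceded by its length, and each pair costs at most $Cb\Lambda^2D$ bits. Since $h\le2\Lambda$ and $D\le Cb\Lambda^3$, the whole code, including the radii and the final codewords, has at most $CK\nu^2b^3\Lambda^{10}$ bits. Grouping skeletons by their codes proves the theorem. ∎

### A.3 Proof of Lemma 1

We may assume that $\widehat{\mathcal P}$ is nonempty. Partition $[0,1]^q$ into $K\le C\rho_0^{-q/\beta}$ cubical cells on which Taylor polynomials approximate every member of $\mathcal H$ to within $\rho_0/2$. For $\eta\in\mathcal H^p$, divide these polynomials by $1+\rho_0/2$. This gives a piecewise polynomial $g$ with values in $[-1,1]^p$ and $\|g(x)-\eta(x)\|\le\rho_0$ for all $x$.

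Set $\nu=(2j\lceil\beta\rceil+1)^q$. By Tchakaloff's theorem in the form given in [7], a finite measure on a measurable set can be replaced by at most $\nu$ positively weighted points of that set, without changing the integrals of $\nu$ given integrable functions. Apply this to $P_X$ on each cell and to the polynomials of degree at most $2j\lceil\beta\rceil$. If the nodes are $x_i$ and the weights $w_i$, then $(w_i,g(x_i))$ is a skeleton of $\Theta=\eta(X)$, with $\tilde\Theta=g(X)$.

Take also a second partition of $[0,1]^q$, into at most $C\rho^{-q/\min(\beta,1)}$ cubes on which members of $\mathcal H$ oscillate by at most $\rho$. Both this number and $K\nu$ are at most $(C\Lambda np)^C$, with $C$ independent of $C_1$. For large $C_1$ they are at most $e^\Lambda$, and (4) holds.

Fix one model $(P_X^\circ,\eta^\circ)\in\widehat{\mathcal P}$. Let $\mu$ be the law of $\eta^\circ(X)$ under $P_X^\circ$, and let $\Gamma$ contain the values of $\eta^\circ$ at the centers of the second partition. Every model in $\widehat{\mathcal P}$ satisfies (5). Classify these models by Theorem 4, and further by the cube of the second partition that contains each node. The logarithm of the number of classes is at most
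$$CK\nu^2b^3\Lambda^{10}+K\nu\Lambda\le(b\Lambda)^C\rho^{-q/\beta}.$$

For two models $P,P'$ in the same class,
$$\|g(x_i)-g'(x_i)\|\le\|g(x_i)-g'(x_i')\|+2\rho_0+\rho\le3b^3\rho\,w_i^{-1/(2j)}.$$
The quadrature for $P_X$ is exact for $(g_k-g_k')^2$. By concavity,
$$\int(g_k-g_k')^2dP_X\le9b^6\rho^2\sum_iw_i^{1-1/j}\le9b^6\rho^2(K\nu)^{1/j}\le9b^7\rho^2.$$
Taking square roots and adding $2\rho_0$ gives (3). One representative from each class therefore forms a valid list. ∎

### A.4 Proof of Theorem 1

The assumption ensures $m\ge\tau^{-3}$. By Hoeffding's inequality, the true model lies outside $\widehat{\mathcal P}$ with probability at most $2(p+1)^{2j}e^{-m\tau^2/8}\le1/n$. Condition on a label-only sample for which it lies inside, and take $\eta'\in\mathcal G$ as in (3).

Write $\langle u,v\rangle_n=(np)^{-1}\sum_{i,k}u_k(X^i)v_k(X^i)$, with norm $\|\cdot\|_n$. Let $e$ be the array of errors $Y_k^i-\eta_k(X^i)$. Given the predictors, its entries are independent, centered and bounded. Hence
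$$V=\max_{u\in\mathcal G}\frac{|\langle e,u-\eta'\rangle_n|}{\|u-\eta'\|_n}\qquad(0/0=0)$$
has expectation at most $C\{\log(2|\mathcal G|)/(np)\}^{1/2}$. The least squares inequality
$$\|\hat\eta-\eta\|_n^2\le\|\eta'-\eta\|_n^2+2V\|\hat\eta-\eta'\|_n$$
implies $\|\hat\eta-\eta\|_n\le\|\eta'-\eta\|_n+2V$. Since $\rho^{-q/\beta}/(np)=\rho^2$, Lemma 1 gives
$$\mathbb E\|\hat\eta-\eta\|_n\le C(b\Lambda)^C\rho.\tag{10}$$

It remains to pass from the empirical distribution $P_n$ to $P_X$. By the Kolmogorov–Tikhomirov entropy bound, $\mathcal H-\mathcal H$ has a sup-norm $s$-net of log-cardinality at most $Cs^{-q/\beta}$. For a fixed set $A$, the multiplicative Chernoff bound gives $P_X(A)\le2P_n(A)+8x/n$ with probability at least $1-e^{-x}$. Apply this to the sets $\{|v|>2s\}$, with $v$ in the net. With probability at least $1-1/n$,
$$P_X(|u|>3s)\le2P_n(|u|>s)+C(s^{-q/\beta}+\log n)/n$$
for all $u\in\mathcal H-\mathcal H$ and all dyadic $s\in[n^{-\min(\beta/q,1)},1]$. Multiplying by $6s$ and summing over these scales gives
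$$\int|u|\,dP_X\le24\int|u|\,dP_n+Cn^{-\min(\beta/q,1)}\log n.\tag{11}$$
Apply (11) to each $\hat\eta_k-\eta_k$, average over $k$, and use (10) and (1). The exceptional events contribute at most $C/n$. ∎

### A.5 Proofs of Theorems 2 and 3

**Upper bounds.** For Theorem 2(i), perform least squares for each label over a sup-norm $n^{-a}$-net of $\mathcal H$. The argument of A.4 gives risk at most $Cn^{-a}$, because $a<\min(\beta/q,1)$. The upper bound in Theorem 2(ii) is Theorem 1 with $b=2$. For Theorem 3(i), take $b=\lceil n^{C/t^{1/3}}\rceil$. If this exceeds $np$, the claimed bound is trivial.

**A family of models.** Let $K\ge1$ and $1\le s\le p$. Let $P_X$ be uniform on $K$ points $x_i$ at mutual distances at least $cK^{-1/q}$, and reveal it to the learner. Put $\varepsilon=c_1K^{-\beta/q}$. If $c_1\le1/2$ is small enough, disjoint smooth bumps interpolate any values $\pm\varepsilon$ at these points by a member of $\mathcal H$.

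Form $s$ groups of $\lfloor p/s\rfloor$ labels, and give the remaining labels mean zero. Draw $\omega$ uniformly from $\{\pm1\}^{K\times s}$, and set $\eta_k(x_i)=\varepsilon\omega_{ig}$ for $k$ in group $g$. Define
$$W_r=\Big(\sum_{i=1}^K\prod_{g\in G}\omega_{ig}\Big)_{1\le|G|\le r}.$$
This statistic determines every moment $\mathbb EY^T$ with $|T|\le r$. Its entropy satisfies $H(W_r)\le s^r\log(K+1)$. Conditioning on it is an entropy version of the pigeonhole method for matching moments used in [15].

Each pair carries at most $\min(p\varepsilon^2,s)$ nats of information about $\omega$. The first bound follows by comparison with uniform labels, and the second holds because the pair depends on a single row of $\omega$. Suppose that a function $W$ of $\omega$ satisfies
$$n\min(p\varepsilon^2,s)+H(W)\le Ks/8.\tag{12}$$
Then the paired data and $W$ together carry at most $Ks/8$ nats about the $Ks$ independent signs.

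Choosing one label from each group turns a classifier based on these data into estimates of the signs, with error probabilities $e_{ig}$. Fano's and Pinsker's inequalities give $\sum_{i,g}2(1/2-e_{ig})^2\le Ks/8$, so the average error is at least $1/4$. The groups contain at least half of the labels. Averaging over the choice of labels gives
$$\mathbb E\,\mathcal E(\hat f)\ge\varepsilon/8.\tag{13}$$

**Lower bounds in Theorem 2.** For (i), take $s=p$, a constant $W$, and $K=\lceil8n^{q/(2\beta+q)}\rceil$. Then (12) holds and $\varepsilon\ge cn^{-a}$.

For (ii), take $s=1$, so that $W_1$ determines the whole law of $Y$. With $K=\lceil100\min\{n,(np)^{q/(2\beta+q)}\}\rceil$, condition (12) holds for $W_1$, and $\varepsilon\ge c\max\{n^{-\beta/q},(np)^{-a}\}$.

To obtain the remaining term $1/n$, put mass $1/(4n)$ at each of two points and the rest at a third. Give all labels the means $c\omega$, $-c\omega$ and $0$ at these points, where $\omega$ is a single random sign. The law of $Y$ does not depend on $\omega$. The paired sample misses the first two points with probability at least $1/2$, so the risk is at least $c/n$.

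**Lower bounds in Theorem 3.** Put
$$\zeta=\frac{2\beta-q\alpha}{2\beta+q}>0,\qquad c_2=\min\Big\{\frac\zeta2,\ \alpha,\ \frac q{4\beta+2q}\Big\}.$$
For $r\ge1$, choose $s=\lfloor n^{c_2/r}\rfloor$ and $K=\lceil100(np/s)^{q/(2\beta+q)}\rceil$. Then $s^r\le\sqrt K$ and $np\varepsilon^2\le Ks/100$. Thus (12) holds for $W_r$ when $n$ is large, uniformly in $r$. Since $\alpha<\alpha^\star$,
$$\varepsilon\ge c\{s/(np)\}^a\ge c\,n^{ac_2/r}\psi(n,p).$$
Part (ii) now follows from (13).

For part (i), note that $p\varepsilon^2\le2sn^{-\zeta}\le n^{-\zeta/3}$ for large $n$. Relative to the uniform law, $Y$ has density $\sum_T(\mathbb EY^T)y^T$, and $|\mathbb EY^T|\le\varepsilon^{|T|}$. By Parseval's identity, two arrays with the same value of $W_r$ give label laws at total variation distance at most
$$\Big\{\sum_{i>r}\binom pi\varepsilon^{2i}\Big\}^{1/2}\le(p\varepsilon^2)^{(r+1)/2}\le n^{-\zeta(r+1)/6}.$$
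Take $r=\lceil6t/\zeta\rceil\le Ct$. Samples of size $m=n^t$ from these two laws are then within total variation $n^{-\zeta/6}\le1/16$.

For each value of $W_r$, fix an array having that value, and replace the label-only sample by one simulated from this array. The resulting classifier uses only the paired data and $W_r$, so it satisfies (13). The excess risk always lies in $[0,\varepsilon]$, so the replacement changes its expectation by at most $\varepsilon/16$. Therefore
$$R(n,m,p)\ge\varepsilon/16\ge c\,n^{c/t}\psi(n,p).\qquad∎$$

### A.6 Proof of Corollary 1

For the upper bound, estimate $\eta$ separately on each class with $b=2$, and combine the bounds of A.4 through (1). For the lower bound, let the classes be identical copies of one vector of $p/\chi$ labels. A classifier for all $p$ labels yields one for that vector, with the same expected excess risk, by choosing a class at random. Theorem 2(ii) then applies. ∎
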